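# Optimal On-line Learning with Delayed Labels and Shifting Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study on-line learning when the distribution of examples shifts by a total of $\Psi\ge1$ in variational distance and the label delays come from a multi-set. For every concept class we find the optimal number of mistakes up to a universal constant, allowing the target to change and an adversary to corrupt examples. For binary labels that follow no target, we find how much the delays add to the optimal regret, again for every class and up to a universal constant. For example, with $T$ trials, a common delay $k$, and Littlestone dimension $L\le\Psi\le T/k$, the optimal regret is $\Theta(\sqrt{LT}+k\sqrt{L\Psi})$. These results connect the additive cost of delay on a fixed distribution to its multiplicative cost against an adversary.

## 1 Introduction

The cost of waiting for labels depends on where the examples come from. Against an adversary, a delay of $k$ trials multiplies the optimal mistake bound by about $k$. On a fixed distribution, it adds about $k$ mistakes [1]. Most applications lie between these cases. A fraud detector, for example, learns of its errors weeks later, and meanwhile the customers change somewhat but not completely.

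Mesterharm [1] proposed a model for this middle ground. The distribution may move a total variational distance $\Psi$, and the environment draws the delays from a multi-set $\mathcal D$. He converted any mistake bound $M$ for immediate labels into the bound $M+(\mu_k+k-1)(\Psi+1)$, where $\mu_k$ counts the delays above a threshold $k$. He noted that this is weak when the distribution changes often, and he left the lower-bound for $\Psi>0$ open.

We give matching upper-bounds and lower-bounds for this model. They use two sequences, both defined in Sect. 2. The first describes the concept class: $L_b$ is the greatest depth of a mistake tree with $b$ instances in each node, so $L=L_1$ is the Littlestone dimension. The second describes the delays: $\lambda_1\ge\lambda_2\ge\cdots$ are the lengths of successive stretches of trials whose labels can all be held back until the stretch ends. Let $\Lambda(C)=\lambda_1+\cdots+\lambda_C$.

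First, suppose the labels come from $K$ successive targets and up to $N$ examples are corrupted. Section 3 shows that the optimal expected number of mistakes has order

$$\min\bigl\{T,\ G+\Lambda(\min(KL,\Psi))+N\bigr\},\qquad G=\sup_{b\ge1}\ \min\bigl\{KbL_b,\ \sqrt{b\Psi T}\bigr\}.\tag{1}$$

Second, suppose the labels are binary and follow no target. Let $\mathrm{Reg}_1$ be the optimal regret with immediate labels. Section 4 shows that the optimal regret with delays has order

$$\mathrm{Reg}_1+\Lambda(\min(L,\Psi))+\sqrt{L\sum_{L<c\le\Psi}\lambda_c^2}\ .\tag{2}$$

The last term is absent when $L\ge\Psi$, and $\mathrm{Reg}_1=\Theta(\sqrt{LT})$ when $L\le\Psi$. In both results the environment may choose its distributions adaptively, and the constants depend on nothing, not even the number of labels. Section 5 gives a similar result for noise-tolerant learning when $\Psi=0$.

The two extreme kinds of environment have been studied extensively [2, 3]. For finitely many actions, the counterpart of (2) at $\Psi=T$ is the upper-bound of Zimmert and Seldin [4], matched by Masoudian et al. [5]. Gatmiry and Schneider [6] treat an adversary with a known feedback pattern. Between the extremes, (2) can be polynomially smaller than both the adversarial bound and the bound from the conversion in [1]. For $L=1$ and $k=\Psi=T^{1/3}$, both of those give $T^{2/3}$, while (2) gives $\sqrt T$.

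For immediate labels, Bartlett [7] and Long [8] found the optimal error under non-adaptive drift at a bounded rate. This corresponds to $K=T$ in (1), where only the VC dimension matters. Wu et al. [9] and Blanchard [10] bound regret in terms of the VC dimension, with logarithmic factors. The bound in [10] covers non-adaptive shifts, because the distributions are then dominated by one measure of mass $1+\Psi$. Aberlé et al. [11] give a class-by-class mistake bound, tight within $O(\log T)$, for one target and distributions that are constant within epochs. To our knowledge, (1) is new even without delays or noise.

## 2 Notation

Instances come from a countable set $X$ and labels from a finite set $Y$. An example is a pair $(x,y)$. The concept class is $H\subseteq Y^X$. We assume that some two members of $H$ agree on one instance and disagree on another. The symbol $\log$ has base 2.

In trial $t$ the algorithm holds a hypothesis $g_t$, determined by what it has received so far, that maps instances to distributions over labels. It predicts by sampling $g_t(x_t)$, and we count $1-g_t(x_t)[y_t]$ as its mistake. The environments in our lower-bounds ignore the predictions, so those bounds also cover algorithms with a random state. The label $y_t$ arrives just before trial $t+d_t$. A delay $d_t=1$ is immediate feedback.

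The environment picks a distribution $W_t$ on examples and a delay $d_t$, and then draws $z_t$ from $W_t$. Its choices may depend on the whole past and on private randomness. It must always satisfy
$$\sum_{t<T}V(W_t,W_{t+1})\le\Psi,$$
where $V$ is variational distance. Until Sect. 5, $\Psi$ is an integer with $1\le\Psi\le T$. The delays are an arrangement of a multi-set $\mathcal D$ of $T$ elements of $\{1,2,\ldots,\infty\}$. The algorithm knows $H,T,\Psi$ and $\mathcal D$, but not the arrangement. We write $\mathrm{err}(g,W)$ for the probability that $g$ errs on a draw from $W$.

We divide $\mathcal D$ into *groups*. Let $\lambda_1$ be the largest $\lambda$ such that at least $\lambda$ delays are at least $\lambda$. Group 1 consists of the $\lambda_1$ largest delays. Remove them and repeat to get $\lambda_2$ and group 2, and so on, with $\lambda_c=0$ once nothing is left. Delays in group $c$ are at least $\lambda_c$, and delays in later groups are at most $\lambda_c$. Hence the $\lambda_c$ are non-increasing, and

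$$k=\lambda_C\quad\text{implies}\quad kC\le\Lambda(C)\ \text{ and }\ \mu_k\le\Lambda(C).\tag{3}$$

The function $\Lambda$ plays the role of the function $F$ in [1].

We regard a labeling of some instances as a set of examples. A *$b$-cube* is a nonempty set of labelings of the same $b$ instances such that, for each labeling and each of the instances, another labeling in the set differs from it at that instance only [12]. With two labels, a cube contains all $2^b$ labelings.

For $U\subseteq H$, let $U|S$ be the members of $U$ consistent with $S$. Set $L_b(\emptyset)=-1$, and let $L_b(U)\ge0$ for nonempty $U$. For $\ell\ge0$, let $L_b(U)\ge\ell+1$ if there is a $b$-cube with $L_b(U|S)\ge\ell$ for each of its labelings $S$. Write $L_b=L_b(H)$, which may be infinite. Unfolding the definition gives a *tree of width $b$* with a cube at each node. For two labels these are the trees of Bousquet et al. [13, 14], and width one gives the trees of Littlestone [15].

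We use three known facts.

**Fact 1 (Weighted majority [16]).** *Take countably many experts, a prior $\pi$, and losses in $[0,1]$. Give expert $f$ the weight $\pi(f)2^{-(\text{loss of }f\text{ so far})}$, and use the weighted average of the experts' hypotheses. For every distribution $q$, the total loss is at most*
$$2E_{f\sim q}\bigl[\mathrm{loss}(f)+\log(q(f)/\pi(f))\bigr].$$

Indeed, a trial with average loss $\ell$ multiplies the total weight by at most $2^{-\ell/2}$. Jensen's inequality bounds the final weight from below.

**Fact 2 (One-inclusion rule).** *Let $\mathcal C$ be a family of finite labelings that is closed under subsets and contains no $v$-cube. There is a rule $A$ such that every $S\in\mathcal C$ has at most $v$ examples $(x,y)$ with $A(S\setminus\{(x,y)\},x)\ne y$.*

This is obtained by orienting the one-inclusion graph of each finite set of instances. It is due to Haussler et al. [17] for two labels, and follows from the density theorem of Pabbaraju [18] in general. If $S$ already labels $x$, we let $A(S,x)$ copy that label. Where $A$ is not specified, it is arbitrary.

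**Fact 3 (Ghost examples).** *For an interval of trials beginning at $\tau$, one can adjoin examples $z'_t$ that, given everything before the draw of $z_\tau$, are independent draws from $W_\tau$, and that satisfy $P(z'_t\ne z_t)=E[V(W_t,W_\tau)]$. This can be done for successive disjoint intervals.*

To see this, optimally couple $z_t$ and $z_t'$ given the past, using fresh randomness in each trial.

The following lemma is the central step in Theorem 4 of [1].

**Lemma 1.** *Let $g_1,\ldots,g_T$ be hypotheses. Let $\hat g_t=g_{t-k+1}$ for $t\ge k$, with $\hat g_t$ arbitrary for $t<k$. Then*
$$\sum_t\mathrm{err}(\hat g_t,W_t)\le\sum_t\mathrm{err}(g_t,W_t)+(k-1)(\Psi+1).$$

*Proof.* The first $k-1$ trials cost at most $k-1$. Using $g_s$ in trial $s+k-1$ raises its error by at most $V(W_s,W_{s+k-1})$, and these distances sum to at most $(k-1)\Psi$. □

## 3 Labels Generated by a Target

In this section the environment picks a target $h_t\in H$ together with $W_t$, and $W_t$ is concentrated on examples $(x,h_t(x))$. The target changes at most $K-1$ times. In at most $N$ trials, the environment may look at $z_t$ and replace it with any example. The algorithm knows $K$ but not $N$.

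### 3.1 Algorithm

We first build an algorithm for immediate labels. Its inner layer rests on a trade-off: samples that lower $L_b$ only slightly are easy to predict.

Fix $b$ with $L_b<\infty$. For $U\subseteq H$ and $j\ge0$, let $\mathcal C(U,j)$ be the family of finite labelings $S$ with
$$L_b(U|S)\ge\max(0,L_b(U)-j).$$
This family is closed under subsets.

**Lemma 2.** *The family $\mathcal C(U,j)$ contains no $b(j+1)$-cube.*

*Proof.* Restricting a cube to $b$ of its instances gives a $b$-cube. Fixing one labeling of that $b$-cube leaves a cube on the other instances. So a $b(j+1)$-cube unfolds into a tree of width $b$ and depth $j+1$. If all its labelings were in $\mathcal C(U,j)$, we would have $L_b(U)\ge(j+1)+(L_b(U)-j)$, which is impossible. □

The inner algorithm is called *WIN*. Its trials are divided into consecutive windows. Each window consists of two blocks, and the trials of the second block are *scored*. Its input may have blanks in place of some examples.

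An expert of *WIN* is a sequence of pairs $(r_i,j_i)\in\{0,1\}\times\{0,1,2,\ldots\}$, one for each window, with prior $\prod_i2^{-j_i-2}$. Let $S_i$ be the set of examples given in window $i$. The expert sets $U_i=H$ if $i=1$ or $r_i=1$, and $U_i=U_{i-1}|S_{i-1}$ otherwise. During window $i$, it applies the one-inclusion rule of $\mathcal C(U_i,j_i)$ to the earlier examples of that window. *WIN* combines the experts by Fact 1, counting their mistakes on scored trials that are not blank.

The outer layer is a transformation that deals with shifts and corruptions together. Let $B$ be any algorithm that accepts blanks and has a fixed set of scored trials. The algorithm *RS-B* has one expert for each subset $J$ of the trials, with the uniform prior. Expert $J$ runs $B$ with the examples outside $J$ blanked. Its loss is its mistakes on all scored trials, whether or not they are in $J$.

Experts that store only clean examples also appear in [19]. Here we avoid paying to identify the bad trials: a uniform subset misses any set $Z$ with probability $2^{-|Z|}$, regardless of $T$.

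The complete algorithm, *BLOCK*, divides the trials into consecutive blocks $I_0,\ldots,I_m$ with $|I_i|\le2|I_{i-1}|$. It runs two copies of *RS-WIN*. One has the windows $I_0\cup I_1,\ I_2\cup I_3,\ldots$, and the other has the windows $I_1\cup I_2,\ I_3\cup I_4,\ldots$. A copy ignores trials outside its windows. Every block after $I_0$ is scored by one copy, and that copy makes the predictions there. These algorithms are not computationally efficient.

### 3.2 Upper-bound on Mistakes

For a sequence $z'$ of examples, let $\mathrm{Mist}(B,z',J)$ be the mistakes of $B$ on the scored trials in $J$ when it is given $z'$ with all trials outside $J$ blanked. Let $E_Z$ denote the average over a uniform subset $J$ that is disjoint from $Z$.

**Lemma 3.** *Suppose the examples given to RS-B agree with $z'$ outside a set $Z$ of trials. Then its mistakes on scored trials are at most $4|Z|+4E_Z[\mathrm{Mist}(B,z',J)]$.*

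*Proof.* Let $q$ be uniform on the subsets disjoint from $Z$, so that $\log(q(J)/\pi(J))=|Z|$. For these subsets, expert $J$ has the same hypotheses as it would have on $z'$. Its hypothesis in trial $t$ depends only on the part of $J$ before $t$. For $t\notin Z$, that hypothesis is therefore independent of the event $t\in J$, which has probability $1/2$. The average loss under $q$ is thus at most $|Z|+2E_Z[\mathrm{Mist}(B,z',J)]$. Apply Fact 1. □

Let *SOA* be Littlestone's algorithm [15] with restarts, and let all trials be scored. It keeps a set $U$, initially $H$, and predicts a label $y$ that maximizes $L_1(U|\{(x,y)\})$. It restricts $U$ by each example it receives, and resets $U$ to $H$ when $U$ becomes empty.

**Corollary 1.** *With immediate labels, RS-SOA makes at most $4K(L+1)+4N$ mistakes.*

*Proof.* At most one label of an instance preserves $L_1(U)$, so every mistake of *SOA* lowers $L_1(U)$. It therefore makes at most $L+1$ mistakes between resets. On a subsequence of the uncorrupted examples, each reset requires a new change of target. Use Lemma 3 with $z'=(z_t)$. □

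**Lemma 4.** *Suppose the labels are immediate and every block has length at most $n$. The expected number of mistakes of BLOCK is at most*
$$|I_0|+O\bigl(b(KL_b+m)+n\Psi+N\bigr).$$
*This also holds for $\Psi=0$.*

*Proof.* Consider one copy of *RS-WIN*. Use Fact 3 in each of its windows to get a ghost sequence $z'$. Let $Z$ be the set of trials where the example shown differs from the ghost. Windows have length at most $2n$, so
$$E|Z|\le N+2n\Psi.$$

For every subset $J$, consider *WIN* on $z'$ with the trials outside $J$ blanked. We single out one of its experts. Set $r_i=1$ exactly when the target at the start of window $i$ differs from the target at the start of window $i-1$. Set
$$j_i=L_b(U_i)-L_b(U_i|S_i).$$
Between resets, one target labels all the ghosts. Hence $U_i|S_i$ is nonempty and $S_i\in\mathcal C(U_i,j_i)$. The $j_i$ telescope between resets, so $\sum_ij_i\le KL_b$. Writing $v_i=b(j_i+1)$, we get
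$$\sum_iv_i\le\Gamma,\qquad\text{where }\Gamma=b(KL_b+m).$$
Let $M_i$ be this expert's loss in window $i$, and let $M(J)=\sum_iM_i$. By Fact 1,

$$\mathrm{Mist}(\mathit{WIN},z',J)\le2M(J)+2\sum_i(j_i+2)\le2M(J)+4\Gamma.\tag{4}$$

Now let $J$ be uniform over all subsets and independent of everything else. We bound an exponential moment of $M(J)$, using the backward argument of Aden-Ali et al. [20].

Condition on everything before the first draw of window $i$, including that part of $J$. This fixes $U_i$. The symbols of the window, each a ghost or a blank, are now independent and identically distributed. Condition also on their multi-set. This fixes $j_i$ and leaves their order uniformly random.

Reveal the symbols from last to first. Once the positions after $u$ are revealed, the mistakes at those positions are known. The symbol at position $u$ is uniform among the $u$ that remain. The remaining examples form a set in $\mathcal C(U_i,j_i)$, and a blank or a repeated example causes no loss. By Fact 2, position $u$ has a mistake with conditional probability at most $v_i/u$.

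The second block is at most twice as long as the first, so the sum of $1/u$ over scored positions is at most 2. The conditional expectation of $2^{M_i}$ is therefore at most $\prod_u(1+v_i/u)\le e^{2v_i}$. Applying this to one window after another gives $E\bigl[\prod_i2^{M_i}e^{-2v_i}\bigr]\le1$, and hence

$$E\bigl[2^{M(J)}\bigr]\le e^{2\Gamma}.\tag{5}$$

The set $Z$ depends on the ghosts, but the exponential moment allows for this. Fix the environment's outcome and the ghosts, and let $E_J$ average over all subsets. Jensen's inequality gives
$$E_Z[M(J)]\le\log E_Z\bigl[2^{M(J)}\bigr]\le|Z|+\log E_J\bigl[2^{M(J)}\bigr].$$
By Jensen's inequality again and (5), the right side has expectation at most $E|Z|+3\Gamma$. Lemma 3 and (4) now bound the expected mistakes of this copy by $12E|Z|+40\Gamma$. Add the other copy and the trials in $I_0$. □

**Theorem 1.** *There is an algorithm whose expected number of mistakes is at most a universal constant times (1).*

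*Proof.* We may assume $G<T$. We first obtain $O(G+N)$ for immediate labels. Let $b$ be the least positive integer with $\sqrt{b\Psi T}>G$. The definition of $G$ forces $KbL_b\le G$. If $b=1$, use Corollary 1. Otherwise $\sqrt{b\Psi T}\le\sqrt2\,G$. Use *BLOCK* with blocks of length $n=\lceil\sqrt{bT/\Psi}\rceil$, the last possibly shorter. Then $bm\le\sqrt{b\Psi T}$ and $|I_0|\le n\Psi\le2\sqrt{b\Psi T}$, so Lemma 4 gives $O(G+N)$.

Now include the delays. Let $C=\min(KL,\Psi)$ and $k=\lambda_C$. If $k=0$, then $\Lambda(C)=T$ and there is nothing to prove. Otherwise, process example $s$ just before trial $s+k$, substituting a fixed label if its label has not arrived. This adds at most $\mu_k$ corruptions.

Suppose $\Psi\le KL$. Give the processed examples to the algorithm above. Its hypotheses $g_s$ satisfy $E\sum_s\mathrm{err}(g_s,W_s)=O(G+N+\mu_k)$, because the processed and drawn examples differ in at most $N+\mu_k$ trials. The hypothesis $g_{t-k+1}$ is available in trial $t$. Using it, Lemma 1 and (3) give $O(G+N+\Lambda(C))$ mistakes.

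Suppose $KL<\Psi$. Deal the trials in rotation to $k$ copies of *RS-SOA*, as in [2]. Each copy has immediate labels and at most $K$ successive targets, and each corruption affects one copy. The total is at most $4kK(L+1)+4(N+\mu_k)$. By (3), this is $O(\Lambda(C)+N)$. □

### 3.3 Lower-bound on Mistakes

A *random path* in a tree picks a uniform labeling from the cube at each node it reaches. Its target is any member of $H$ consistent with the whole path. Given the earlier nodes and all other labels at the current node, the label of one instance is uniform on at least two values. A prediction based on this information errs with probability at least $1/2$.

**Theorem 2.** *For every algorithm, some environment forces an expected number of mistakes that is at least a positive universal constant times (1).*

*Proof.* It suffices to force each term separately. Replacing the first $\min(N,T)$ labels with uniformly random labels forces $\min(N,T)/2$ mistakes.

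For the delay term, let $C=\min(KL,\Psi)$. Join at most $K$ independent random paths of width one to get $C$ examples. Present example $c$ for $\lambda_c$ consecutive trials, with the delays of group $c$. Keep the last example for any remaining trials. The total shift is at most $C-1$. No label from a stretch arrives during that stretch, so the algorithm makes at least $\Lambda(C)/2$ expected mistakes.

For the term $G$, fix $b$ with $L_b\ge1$ and let $\ell=\min(L_b,T)$. We need an example $z_0$ such that $H|\{z_0\}$ has a tree of width $b'\ge b/2$ and depth $\ell'\ge\ell/2$. If $\ell\ge2$, take $z_0$ from a labeling at the root and use the subtree below that labeling. If $\ell=1$ and $b\ge2$, fix one example in the root cube and use the remaining $(b-1)$-cube. If $\ell=b=1$, use our assumption on $H$.

Set
$$m=\min\Bigl\{K\ell',\ \bigl\lceil\sqrt{\Psi T/(4b')}\bigr\rceil\Bigr\},\qquad n=\lfloor T/m\rfloor,\qquad\varepsilon=\min(1,b'/n).$$
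Since $m\le T$, we have $n\ge T/(2m)$. Join at most $K$ independent random paths in this tree to get $m$ labeled nodes, with all targets in $H|\{z_0\}$. Phase $i$ has $n$ trials. Its distribution gives mass $1-\varepsilon$ to $z_0$ and spreads mass $\varepsilon$ evenly over the examples of node $i$. Keep the last distribution afterwards. The total shift is at most
$$(m-1)\varepsilon\le2m(m-1)b'/T\le4(m-1)^2b'/T\le\Psi.$$

The expected number of distinct examples of node $i$ drawn in phase $i$ is at least $b'(1-e^{-\varepsilon n/b'})\ge\varepsilon n/2$. Each causes a mistake with probability at least $1/2$ when it first appears. The total is at least
$$\tfrac14m\min(n,b')\ \ge\ \tfrac18\min\bigl\{T,\ Kb'\ell',\ \sqrt{b'\Psi T}\bigr\}.$$
Taking the supremum over $b$ gives $\Omega(\min(T,G))$. □

The VC and Littlestone dimensions alone do not determine (1). Let $H_1$ be the product of $a$ threshold classes on disjoint domains, each with $2^a$ members. Let $H_2$ be the product of all binary labelings of $a-1$ instances with one threshold class of $2^{a^2-a+1}$ members. Both have VC dimension $a$ and Littlestone dimension $a^2$. We have $L_a(H_1)=a$. A cube for $H_2$ uses at most one threshold instance, so $(b-1)L_b(H_2)\le a-1$. For $K=\Psi=1$ and $T=a^2$, without noise or delay, the optimal bounds are therefore $\Theta(a^{3/2})$ and $\Theta(a)$.

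## 4 Labels Without a Target

In this section $Y=\{-1,1\}$, the distributions $W_t$ need not agree with any target, and no examples are replaced. The regret of an algorithm is the supremum, over environments and fixed $h\in H$, of its expected mistakes minus the expected mistakes of $h$. Recall that $\mathrm{Reg}_1$ is the optimal regret for the same $H$, $T$ and $\Psi$ with immediate labels.

### 4.1 Algorithm

Lemma 1 charges about $k$ for each unit of shift, which is too much when $\Psi>L$. For that case we take an algorithm that is insensitive to any single example, and we fill the gap left by the missing labels with spare recent examples.

We use a theorem of Alon et al. [21]. There is a universal constant $c_0\ge1$ with the following property. If $\epsilon_1,\ldots,\epsilon_n$ are independent fair signs and each $x_t$ is a function of the earlier signs, then

$$E\sup_{h\in H}\sum_{t\le n}\epsilon_th(x_t)\le c_0\sqrt{Ln}.\tag{6}$$

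A *vector* is a finitely supported real function on $X$, and $\mathbf 1_x$ is the indicator of $x$. The next lemma is a discrete form of Pisier's construction of smooth functions from martingale inequalities [22], which was brought to on-line learning in [23].

**Lemma 5.** *Let $L<\infty$ and $0<\eta\le1$. There is a function $p(v,x)\in[-1,1]$ with two properties.*

*(a) For integer vectors $v,v'$ and every $x$, $|p(v,x)-p(v',x)|\le2\eta\|v-v'\|_1$.*

*(b) For any $n$ examples and any $h\in H$, if $v_t=\sum_{s<t}y_s\mathbf 1_{x_s}$, then*
$$\sum_{t\le n}y_t\bigl(h(x_t)-p(v_t,x_t)\bigr)\le2c_0^2L/\eta+\eta n.$$

*Proof.* Let $\sigma(v)=\sup_h\sum_xv(x)h(x)$, and define
$$\Phi(v)=\sup E\Bigl[\sigma\Bigl(v+\sum_{t\le\tau}\epsilon_t\mathbf 1_{x_t}\Bigr)-\eta\tau\Bigr].$$
The supremum is over instances $x_t$ chosen as in (6) and bounded stopping times $\tau\ge0$.

To bound $\Phi(0)$, cut the sum into pieces of $w=\lceil c_0^2L/\eta^2\rceil$ terms and use the subadditivity of $\sigma$. By (6), each piece that is begun contributes at most $c_0\sqrt{Lw}$ in conditional expectation. Stopping inside a piece cannot raise this, because $\sigma$ is convex. At most $1+\tau/w$ pieces are begun, and $c_0\sqrt{L/w}\le\eta$. Hence $\Phi(0)\le c_0\sqrt{Lw}\le2c_0^2L/\eta$.

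Taking $\tau=0$ gives $\Phi\ge\sigma$. Like $\sigma$, the function $\Phi$ is convex and 1-Lipschitz in $\|\cdot\|_1$. Taking $x_1=x$ and then continuing nearly optimally gives

$$\tfrac12\bigl(\Phi(v+\mathbf 1_x)+\Phi(v-\mathbf 1_x)\bigr)\le\Phi(v)+\eta.\tag{7}$$

Define $p(v,x)=\frac12\bigl(\Phi(v+\mathbf 1_x)-\Phi(v-\mathbf 1_x)\bigr)$. Then (7) says $\Phi(v+y\mathbf 1_x)\le\Phi(v)+yp(v,x)+\eta$ for $y=\pm1$. Summing over the examples proves (b).

For signed indicators $a,a'$, let
$$\delta(v;a,a')=\Phi(v+a+a')-\Phi(v+a)-\Phi(v+a')+\Phi(v).$$
Convexity gives $\Phi(v+a+a')\le\frac12\Phi(v+2a)+\frac12\Phi(v+2a')$. Applying (7) at $v+a$ and at $v+a'$ gives $\delta\le2\eta$. Since $-\delta(v;a,a')=\delta(v+a;-a,a')$, we have $|\delta|\le2\eta$. Finally,
$$p(v+a',x)-p(v,x)=\tfrac12\bigl(\delta(v;\mathbf 1_x,a')-\delta(v;-\mathbf 1_x,a')\bigr).$$
Moving from $v$ to $v'$ by unit steps proves (a). □

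The algorithm *FILL* has an integer parameter $k\ge1$ and a parameter $0<\eta\le1/k$. Write $a_s=y_s\mathbf 1_{x_s}$, and call trial $s$ *kept* if $d_s\le1/\eta$. Let $\beta_1,\ldots,\beta_T$ be independent bits, each equal to 1 with probability $1/4$. The algorithm averages over these bits, so they are independent of the environment. Figure 1 gives its prediction.

> **Trial $t$.** If $t<2k$, set $\hat v_t=0$. Otherwise set $r=t-2k$, $\ n_t=\sum_{r<s<t}\beta_s$, and
> $$\hat v_t=\sum_{s\le r,\ s\text{ kept}}\beta_sa_s\ +\sum_{r<s\le r+\min(n_t,k)}a_s,$$
> omitting every term whose label has not arrived.
>
> **Prediction.** Predict 1 with probability $\frac12\bigl(1+E_\beta[p(\hat v_t,x_t)]\bigr)$.

**Fig. 1.** The algorithm *FILL*

The algorithm imitates a learner that has immediate labels but uses a random quarter of the examples. That learner takes $n_t$ examples from the last $2k-1$ trials. *FILL* takes the same number, when it can, from the older half of those trials.

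Guessing the missing feedback is also the idea behind optimistic methods for delay [24], whose bounds depend on the size of the error in the guess. Our guess only needs to have the right distribution, as in random playout [25], so its sampling error costs nothing.

### 4.2 Upper-bound on Regret

**Lemma 6.** *The regret of FILL is*
$$O\Bigl(L/\eta+\eta T+\eta k^2\Psi+\sum_{d\in\mathcal D,\ d>k}\min(1,\eta d)\Bigr).$$

*Proof.* Let $v_t=\sum_{s<t,\ s\text{ kept}}\beta_sa_s$. Apply Lemma 5(b) to the kept trials with $\beta_t=1$, and average over $\beta$. Since $\beta_t$ is independent of $v_t$,

$$\sum_tE_\beta\bigl[y_t(h(x_t)-p(v_t,x_t))\bigr]\le8c_0^2L/\eta+\eta T+2\,|\{t:d_t>1/\eta\}|.\tag{8}$$

Let $\mathrm{cor}(v,W)=E_{(x,y)\sim W}[yp(v,x)]$. Twice the regret against $h$ equals the expectation of the left side of (8) plus $\sum_tE[\Delta_t]$, where
$$\Delta_t=\mathrm{cor}(v_t,W_t)-\mathrm{cor}(\hat v_t,W_t).$$
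By Lemma 5(a), the trials $t<2k$ contribute $O(\eta k^2)$.

Fix $t\ge2k$ and let $r=t-2k$. Use Fact 3 on trials $r+1,\ldots,t-1$, and let $a'_s$ be the signed indicator of the ghost $z'_s$. Define
$$v'=v_{r+1}+\sum_{r<s<t}\beta_sa'_s,\qquad\hat v'=v_{r+1}+\sum_{r<s\le r+n_t}a'_s.$$
Condition on $\beta$ and on everything before the draw of $z_{r+1}$. This fixes $v_{r+1}$ and $W_{r+1}$. Both $v'$ and $\hat v'$ add $n_t$ independent draws from $W_{r+1}$ to $v_{r+1}$, so they have the same conditional distribution. Thus

$$E[\mathrm{cor}(v',W_{r+1})]=E[\mathrm{cor}(\hat v',W_{r+1})].\tag{9}$$

Let $\psi_t=\sum_{r<s<t}V(W_s,W_{s+1})$. Since $\|v'-\hat v'\|_1\le2k$, the functions $p(v',\cdot)$ and $p(\hat v',\cdot)$ differ by at most $4\eta k$. Changing $W_{r+1}$ to $W_t$ in (9) therefore gives
$$E\bigl[\mathrm{cor}(v',W_t)-\mathrm{cor}(\hat v',W_t)\bigr]\le8\eta kE[\psi_t].$$

It remains to compare the real and ghost vectors. Among the trials $r<s<t$, let $m_t$ count those with $z_s\ne z_s'$, and let $l_t$ count those with $d_s>k$. Let $o_t$ count the kept trials $s\le r$ whose labels are still missing in trial $t$. A trial that is not kept has $d_s>k$, and so does a trial $s\le r+k$ whose label is missing. Hence
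$$\|v_t-v'\|_1\le2m_t+l_t,\qquad\|\hat v_t-\hat v'\|_1\le2m_t+l_t+o_t+(n_t-k)_+.$$

Fact 3 gives $E[m_t]\le2kE[\psi_t]$. The count $n_t$ has mean at most $k/2$ and variance at most $3k/8$. So $(n_t-k)_+\le(n_t-En_t)^2/(2k)$, which has expectation below 1. Lemma 5(a) now gives
$$E[\Delta_t]\le O\bigl(\eta\,E[\,k\psi_t+l_t+o_t+1\,]\bigr).$$

Finally, sum over $t$. We have $\sum_t\psi_t\le2k\Psi$. Only trials with delay $d>k$ are counted by $l_t$ or $o_t$. Such a trial is counted by $l_t$ at most $2k$ times, and $\eta k\le\min(1,\eta d)$. It is counted by $o_t$ at most $d$ times, and only if $\eta d\le1$. Together with (8), this proves the lemma. □

**Theorem 3.** *There is an algorithm whose regret is at most a universal constant times (2). If $L\le\Psi$, then $\mathrm{Reg}_1=\Theta(\sqrt{LT})$.*

*Proof.* We start with the second claim. Lemma 5(b) with $\eta=\sqrt{L/T}$ gives the upper-bound.

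For the lower-bound, take a random path of width one and depth $L$. Present each of its instances for $n=\lfloor T/L\rfloor$ trials. Let each label agree with the path independently with probability $(1+\varepsilon)/2$, where $\varepsilon=1/(3\sqrt n)$. Use a fixed instance with fair labels in any remaining trials. The total shift is at most $L$.

The two possible distributions of the labels at a node have relative entropy at most $3n\varepsilon^2=1/3$. By Pinsker's inequality, each prediction differs from the path with probability at least $1/4$. Such a prediction costs $\varepsilon$ in expected regret. The total is at least $Ln\varepsilon/4=\Omega(\sqrt{LT})$.

Next, suppose $L<\Psi$. Let $Q=\sum_{L<c\le\Psi}\lambda_c^2$, and run *FILL* with
$$k=\max(1,\lambda_\Psi),\qquad1/\eta=\lambda_L+\sqrt{(T+Q)/L}\ \ge k.$$
We have $k^2\Psi\le T+Q+L\lambda_L^2$ and $\eta L\lambda_L^2\le L\lambda_L\le\Lambda(L)$. So the first three terms in Lemma 6 are $O(\Lambda(L)+\sqrt{L(T+Q)})$.

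Every delay above $k$ lies in the first $\Psi$ groups. The first $L+1$ groups have at most $2\Lambda(L)$ elements. For $L+2\le c\le\Psi$, the delays in group $c$ sum to at most $\lambda_{c-1}^2$. The last term in Lemma 6 is therefore at most $2\Lambda(L)+\eta Q$. The regret is $O(\sqrt{LT}+\Lambda(L)+\sqrt{LQ})$, as required.

Last, suppose $L\ge\Psi$. Let $k=\lambda_\Psi$. We may assume $k\ge1$, since otherwise $\Lambda(\Psi)=T$. Take an algorithm for immediate labels with regret at most $\mathrm{Reg}_1+1$. Let $g_s$ be its hypothesis after it is given the trials before $s$ that have delay at most $k$.

Each delay is chosen before the corresponding draw. So the selected trials, padded with $\mu_k$ further draws from $W_T$, form a legal environment with immediate labels. Removing the padding and restoring the skipped trials gives
$$E\sum_s\bigl[\mathrm{err}(g_s,W_s)-\mathrm{err}(h,W_s)\bigr]\le\mathrm{Reg}_1+1+2\mu_k.$$
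The hypothesis $g_{t-k+1}$ is available in trial $t$. Lemma 1 and (3) give regret $\mathrm{Reg}_1+O(\Lambda(\Psi))$. □

### 4.3 Lower-bound on Regret

The next proof combines the grouping of trials in [5] with the tree argument of Ben-David et al. [26].

**Theorem 4.** *Every algorithm has regret at least a positive universal constant times (2).*

*Proof.* An algorithm with immediate labels can simulate delays, so the regret is at least $\mathrm{Reg}_1$. The delay construction in Theorem 2, with $K=1$, forces $\Lambda(\min(L,\Psi))/2$ mistakes while its target makes none.

For the last term, let $L<\Psi$ and take a tree of width one and depth $L$. There are $L$ phases. Phase $i$ presents the instance at the current node, using one stretch for each group $c\le\Psi$ with $c\equiv i\pmod L$. The stretch for group $c$ has $\lambda_c$ trials, uses that group's delays, and repeats one independent fair label $\epsilon_c$. After the phase, follow the branch of its majority label. After all phases, use a fixed instance with fair labels.

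For each choice of the signs $\epsilon_c$, this is a legal environment, since the distribution changes at most $\Psi$ times. No label arrives during its own stretch. Averaged over the signs, the algorithm therefore errs on half of the trials. Some $h\in H$ agrees with every majority. By Khintchine's inequality, phase $i$ contributes expected regret
$$\tfrac12E\Bigl|\sum_c\lambda_c\epsilon_c\Bigr|=\Omega\bigl(\sqrt{Q_i}\bigr),\qquad Q_i=\sum_c\lambda_c^2,$$
where the sums run over the groups of that phase.

Every index in $(L,\Psi]$ is among the $L$ indices that follow some group of phase $i$. Since the $\lambda_c$ are non-increasing, $LQ_i\ge Q$, with $Q$ as in Theorem 3. The $L$ phases together give $\Omega(\sqrt{LQ})$. Some fixed choice of the signs does at least as well as this average. □

## 5 Fixed Distributions

We return to the model of Sect. 3, now with $\Psi=0$ and $K=1$. Here the sequence $L_b$ determines the best mistake bound among algorithms that pay a constant for each corruption. Define
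$$G_0=\max_{1\le b\le T}\ b\,\min\{L_b,\ \log(2T/b)\}.$$

**Theorem 5.** *One algorithm makes $O(G_0+\lambda_1+N)$ expected mistakes for every $N$. Conversely, if $\gamma\ge1$ and an algorithm makes at most $M+\gamma N$ expected mistakes for every $N$, then $M=\Omega\bigl(G_0/\log(2\gamma)+\lambda_1\bigr)$.*

*Proof.* For the upper-bound, first take immediate labels. Let $b\le T$ be least with $L_b\le\log(2T/b)$. If there is no such $b$, then $G_0\ge T$. If $b=1$, then $L\le G_0$ and Corollary 1 applies. Otherwise
$$G_0\ge(b-1)\log\frac{2T}{b-1}\ge\frac b2\log\frac{2T}b.$$
Use *BLOCK* with block lengths $b,2b,4b,\ldots$, cut off at trial $T$. Then $m\le\log(2T/b)$, and Lemma 4 gives $O(G_0+N)$. To include delays, substitute late labels and use Lemma 1 as in Theorem 1, with $k=\lambda_1$. This adds $O(\lambda_1)$.

For the lower-bound, one stretch from Theorem 2 gives $M\ge\lambda_1/2$. Now fix $b\le T$ with $L_b\ge1$, and let $\rho=\lceil288\gamma\rceil$. Let $m\le L_b$ be largest with $b(1+\rho+\cdots+\rho^{m-1})\le T$. Then $m\ge1$, and either $m=L_b$ or $2b\rho^m>T$. Thus
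$$m\ge\frac{\min\{L_b,\log(2T/b)\}}{2\log\rho}.$$

Take a random path of width $b$ and depth $m$. The fixed distribution gives total mass $\rho^{1-i}$ to levels $i,\ldots,m$ and is uniform within each level. Phase $i$ has $b\rho^{i-1}$ trials. During it, the environment replaces every draw from a deeper level with one fixed example that does not depend on the path. The expected number of replacements is at most $mb/\rho$.

Level $i$ has mass at least $\rho^{1-i}/2$. Each of its examples therefore appears in phase $i$ with probability at least $1-e^{-1/2}>1/3$. At its first appearance, no deeper level has been shown, so the algorithm errs with probability at least $1/2$. These first appearances number at most $mb$ and cause at least $mb/6$ expected mistakes.

Now stop replacing after $N=\lfloor12mb/\rho\rfloor$ replacements. By Markov's inequality, this changes the run with probability at most $1/12$, so at least $mb/12$ expected mistakes remain. Since $\gamma N\le mb/24$, we get $M\ge mb/24$. Maximize over $b$. □

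## 6 Conclusion

We have determined the cost of delayed labels on shifting distributions up to universal constants. With a common delay $k$ and one target, delay adds about $k\min(L,\Psi)$ mistakes, up to the trivial limit $T$. Without a target, the cost grows as $k\Psi$ until $\Psi$ reaches $L$. It then grows as $k\sqrt{L\Psi}$ until it meets the adversarial rate at $\Psi=T/k$. For a general multi-set, the group sizes $\lambda_c$ take the place of $k$.

Three questions remain. When $L>\Psi$, (2) gives the cost of delay but does not evaluate $\mathrm{Reg}_1$. For $\Psi<1$, we have a tight bound only for fixed distributions and noise-tolerant algorithms. Finally, our algorithms are not efficient in general, although *FILL* needs only a function with the two properties in Lemma 5, and so can use any efficient one.
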